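# A SHORT PROOF OF THE COPOSITIVE REFORMULATION OF MIXED-INTEGER FRACTIONAL QUADRATIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Amaral and Bomze showed that a linearly constrained mixed-integer fractional quadratic problem has the same optimal value as a completely positive problem and its copositive dual. They assume that the linear constraints have no nonzero recession direction, that Burer's key condition holds, and that the denominator is positive on the continuous relaxation. We give a short, self-contained proof which obtains dual feasible points directly, by applying one elementary compactness argument twice. It needs no Slater point, no conic duality theorem and no analysis of the factors of an optimal matrix. We keep the first two assumptions, but require the denominator to be positive only at feasible points. Hence the copositive relaxations of ternary fractional problems are exact under this positivity condition, also when the origin is excluded.

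**Key words:** *copositive optimization, fractional quadratic optimization, mixed-integer optimization, penalty functions*

**Mathematics Subject Classification:** *90C32, 90C11, 90C20, 90C46*

---

## 1 Introduction

### 1.1 Motivation and earlier work

Given quadratic functions $f(v)=v^\top Av+2a^\top v+\alpha$ and $g(v)=v^\top Bv+2b^\top v+\beta$, we want to minimize $f/g$ over nonnegative variables which satisfy linear equations, some of the variables being binary. Densest subgraph problems and density-based clustering are of this type. Under conditions recalled in Section 2, the main result of Amaral and Bomze [1, Thm. 2.5] says that this problem has the same value as a primal-dual pair of copositive optimization problems, and that the primal has an optimal solution of rank one. It extends Burer's reformulation [5] of bounded mixed-binary quadratic problems to fractional objectives.

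The proof in [1] has three stages. A Slater point for the dual is taken from [2]. The conic duality theorem then closes the duality gap and provides an optimal matrix. Finally, this matrix is split into rank-one terms, and each term is shown to be feasible and optimal.

Several other routes are known for quadratic objectives. Kim, Kojima and Toh [12] express the splitting argument through faces of the completely positive cone, which settles the primal side. Strong duality is treated separately in [4, 11]. Chieu, Jeyakumar and Li [6] combine the splitting with a closedness proof and a separation theorem. Closest to our plan is the work of Cifuentes, Dey and Xu [7, Thm. 3(b), Rem. 1]. They construct nearly optimal dual solutions and observe that this reproves Burer's theorem for bounded or convex problems. Their multipliers are given in closed form, at the price of a long proof which rests on a stability theorem for perturbed problems.

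We also work on the dual side, but ask only for the existence of multipliers. Let $\lambda$ be smaller than the optimal value, so that $f-\lambda g$ is positive at all feasible points. After homogenization, a penalty for the binary constraints makes this function positive on the part of the standard simplex where the linear equations hold. A second penalty, for the linear equations, makes it positive on the whole simplex. This is dual feasibility of $\lambda$. Exactness of the relaxation and absence of a duality gap then follow together.

The ingredients are not new. The passage to $f-\lambda g$ is Dinkelbach's [9], and Lemma 2.1 is the classical argument behind the lemma of Finsler [10] and Debreu [8]. Ordering constraints so that each is nonnegative where the preceding ones hold is the hierarchy of copositivity of Arima, Kim and Kojima [3]. Peña, Vera and Zuluaga [14] remove equality constraints by means of nonnegativity certificates and derive copositive reformulations from them; see also [13, Prop. 2]. Our contribution is the observation that the two-line compact case of this principle, used twice, replaces all three stages of the proof in [1], under a weaker hypothesis. No result from the literature is used in the proofs below.

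### 1.2 Notation and preliminaries

We write $o$ for the zero vector, $e$ for the all-ones vector, and $[L:U]$ for the set of integers from $L$ to $U$. The coordinates of $\mathbb R^{d+1}$ are numbered $0,\dots,d$, with unit vectors $e_0,\dots,e_d$. The vector $[\eta;u]$ has $\eta\in\mathbb R$ on top of $u\in\mathbb R^d$. The standard simplex is
$$\Delta=\{w\in\mathbb R^{d+1}_+ : e^\top w=1\}.$$

For symmetric matrices, $M\bullet Y=\operatorname{trace}(MY)$. The *copositive* cone $\mathcal C_{d+1}$ consists of the symmetric matrices $M$ with $w^\top Mw\ge0$ for all $w\in\mathbb R^{d+1}_+$, or equivalently for all $w\in\Delta$. The *completely positive* cone $\mathcal C^*_{d+1}$ consists of the finite sums of matrices $ww^\top$ with $w\in\mathbb R^{d+1}_+$. By these definitions,
$$M\bullet Y\ge 0\quad\text{for all } M\in\mathcal C_{d+1},\ Y\in\mathcal C_{d+1}^*. \tag{1.1}$$
As usual, $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$.

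## 2 Exact Copositive Formulation of Mixed-Integer Fractional QPs

Let $\hat f$ and $\hat g$ be quadratic functions, and let $0\le L_i\le U_i$ be integers for $i\in I$. (As the variables are nonnegative, negative lower bounds would add nothing.) Consider
$$\tau_{\rm MI}:=\inf\left\{\frac{\hat f(x)}{\hat g(x)} : x\in\mathbb R^n_+,\ \hat Cx=\hat c,\ x_i\in[L_i:U_i]\text{ for all } i\in I\right\}. \tag{2.1}$$
As in [1], we pass to a mixed-binary problem
$$\tau_{\rm bin}:=\inf_{v\in S}\frac{f(v)}{g(v)},\qquad S:=\{v\in\mathbb R^d_+ : Cv=c,\ v_i\in\{0,1\}\text{ for all } i\in J\}. \tag{2.2}$$
We call (2.2) a *binary encoding* of (2.1) if some affine map $T$ sends $S$ onto the feasible set of (2.1), with $f=\hat f\circ T$ and $g=\hat g\circ T$. Then $\tau_{\rm MI}=\tau_{\rm bin}$, and $T$ maps minimizers to minimizers.

To obtain an encoding, substitute $x_i=L_i+\sum_j2^jz_{ij}$ for $i\in I$, with enough binary digits $z_{ij}$, and add the equations $x_i+s_i=U_i$ with slacks $s_i\ge0$. These equations are not displayed in [1], but the upper bounds must be enforced: the two digits needed for $[0:2]$ also represent $3$.

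Our assumptions on (2.2) are
$$u\in\mathbb R^d_+,\ Cu=o\quad\Longrightarrow\quad u=o, \tag{2.3}$$
$$v\in\mathbb R^d_+,\ Cv=c\quad\Longrightarrow\quad v_i\le1\ \text{ for all } i\in J, \tag{2.4}$$
$$g(v)>0\quad\text{for all } v\in S. \tag{2.5}$$
Conditions (2.3) and (2.4) are (1.2) and (2.10) of [1], the latter being Burer's key condition. To state the third hypothesis of [1] and the conic problems, put
$$\bar A=\begin{bmatrix}\alpha&a^\top\\ a&A\end{bmatrix},\qquad \bar B=\begin{bmatrix}\beta&b^\top\\ b&B\end{bmatrix},\qquad \bar C=[-c\,|\,C]^\top[-c\,|\,C],$$
$$E_i=\tfrac12\left(e_0e_i^\top+e_ie_0^\top\right)-e_ie_i^\top,\qquad i\in J.$$
Condition (2.11) of [1] demands $w^\top\bar Bw>0$ for all nonzero $w\in\mathbb R^{d+1}_+$ with $\bar Cw=o$. Taking $w=[1;v]$ with $v\in S$ shows that it implies (2.5).

Since $E_i\bullet Y=Y_{0i}-Y_{ii}$, the completely positive problem [1, (2.13)] is
$$\tau_{\rm cop}:=\inf\left\{\bar A\bullet Y : \bar B\bullet Y=1,\ \bar C\bullet Y=0,\ E_i\bullet Y=0\text{ for all } i\in J,\ Y\in\mathcal C^*_{d+1}\right\}, \tag{2.6}$$
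and its conic dual is
$$\tau_{\rm dual}:=\sup\Big\{\lambda : \bar A-\lambda\bar B+\mu\bar C+\sum_{i\in J}t_iE_i\in\mathcal C_{d+1},\ \ \lambda,\mu,t_i\in\mathbb R\Big\}. \tag{2.7}$$
(In the printed formula [1, (2.15)] for this dual, a factor $2$ is missing in front of $e_ie_i^\top$.)

Our only tool is the following classical fact.

**Lemma 2.1.** *Let $\varphi$ and $\psi$ be continuous functions on a compact set $K$. Suppose that $\psi\ge0$ on $K$, and that $\varphi>0$ wherever $\psi=0$. Then $\varphi+k\psi>0$ on $K$ for some $k>0$.*

*Proof.* The sets $\{w\in K:\varphi(w)+k\psi(w)>0\}$, $k=1,2,\dots$, are open in $K$, increase with $k$, and cover $K$. By compactness, one of them equals $K$. □

We shall apply it with the following two penalties, defined for $w=[\eta;u]$:
$$r(w):=w^\top\bar Cw=\|Cu-\eta c\|^2,\qquad p(w):=\sum_{i\in J}w^\top E_iw=\sum_{i\in J}u_i(\eta-u_i).$$

**Lemma 2.2.** *Assume (2.3) and (2.4), and let $w\in\mathbb R^{d+1}_+\setminus\{o\}$ satisfy $r(w)=0$. Then $p(w)\ge0$. If $p(w)=0$, then $w=\eta[1;v]$ with $\eta>0$ and $v\in S$.*

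*Proof.* We have $w=[\eta;u]$ with $Cu=\eta c$, so $\eta>0$ by (2.3). Thus $v=u/\eta\ge o$ solves $Cv=c$, and $p(w)=\eta^2\sum_{i\in J}v_i(1-v_i)$. By (2.4) each term is nonnegative, and it vanishes only if $v_i\in\{0,1\}$. □

We can now prove [1, Thm. 2.5], with (2.5) in place of its stronger positivity hypothesis. Feasibility, which is implicit in [1], is needed only for attainment.

**Theorem 2.3.** *Assume (2.3), (2.4) and (2.5). Then*
$$\tau_{\rm dual}=\tau_{\rm cop}=\tau_{\rm bin},$$
*and this value equals $\tau_{\rm MI}$ if (2.2) is a binary encoding of (2.1). If $S\ne\emptyset$, then (2.2) has an optimal solution and (2.6) has an optimal solution of rank one. Whenever $[\eta;u][\eta;u]^\top$ with $[\eta;u]\ge o$ is optimal for (2.6), we have $\eta>0$, and $u/\eta$ is optimal for (2.2).*

*Proof.* *The easy inequalities.* For $v\in S$, the matrix
$$Y(v):=\frac1{g(v)}\,[1;v][1;v]^\top$$
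is feasible for (2.6), with objective value $f(v)/g(v)$. For feasible points of (2.6) and (2.7), inequality (1.1) reads $\bar A\bullet Y-\lambda\ge0$. Hence $\tau_{\rm dual}\le\tau_{\rm cop}\le\tau_{\rm bin}$.

*The reverse inequality.* Fix a real number $\lambda<\tau_{\rm bin}$ and put
$$h(w):=w^\top(\bar A-\lambda\bar B)w,\qquad \Delta_0:=\{w\in\Delta:r(w)=0\}.$$
By Lemma 2.2, $p\ge0$ on the compact set $\Delta_0$, and each zero of $p$ in $\Delta_0$ has the form $w=\eta[1;v]$ with $\eta>0$ and $v\in S$. At such a point, $h(w)=\eta^2\,(f(v)-\lambda g(v))>0$ by (2.5) and the choice of $\lambda$. So Lemma 2.1 gives $t>0$ with
$$h+tp>0\quad\text{on }\Delta_0 .$$
Now $r\ge0$ on $\Delta$, and its zero set there is $\Delta_0$. So Lemma 2.1 gives $\mu>0$ with
$$h+tp+\mu r>0\quad\text{on }\Delta .$$
Thus $\bar A-\lambda\bar B+\mu\bar C+t\sum_{i\in J}E_i$ is copositive, and $\lambda\le\tau_{\rm dual}$. As $\lambda<\tau_{\rm bin}$ was arbitrary, the three values coincide. For a binary encoding, $\tau_{\rm MI}=\tau_{\rm bin}$ was noted above.

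*Attainment.* The set $S$ is closed. It is also bounded: if $v^k\in S$ and $\|v^k\|\to\infty$, a cluster point of $v^k/\|v^k\|$ would violate (2.3). So if $S\neq\emptyset$, the continuous function $f/g$ has a minimizer $v^*\in S$, and $Y(v^*)$ is optimal for (2.6).

Conversely, let $ww^\top$ be optimal for (2.6), with $w\ge o$. The constraints give $w\ne o$ and $r(w)=p(w)=0$, so $w=\eta[1;v]$ with $\eta>0$ and $v\in S$ by Lemma 2.2. They also give $\eta^2g(v)=1$. Hence $ww^\top=Y(v)$ and $f(v)/g(v)=\tau_{\rm cop}=\tau_{\rm bin}$. □

**Remark 1.** In [1, (2.12)], $\tau_{\rm cop}$ is first introduced as the minimum of $(\bar A\bullet Y)/(\bar B\bullet Y)$ over all nonzero $Y\in\mathcal C^*_{d+1}$ satisfying the homogeneous constraints of (2.6). This version is covered too. The same two applications of Lemma 2.1, with $h(w)=w^\top\bar Bw$, show that some matrix $\bar B+\mu\bar C+t\sum_{i\in J} E_i$ has a positive quadratic form on $\Delta$. Hence $\bar B\bullet Y>0$ for all these $Y$, and scaling leads to (2.6).

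**Remark 2.** The two penalties cannot in general be merged into one nonnegative function $p+\kappa r$. For the constraint $v_1+v_2=1$ with $J=\{1\}$, its value at $w=[1,1+\delta,0]^\top$ is $-\delta(1+\delta)+\kappa\delta^2$. Whatever $\kappa$ is, this is negative for small $\delta>0$. This is why we fix $t$ first and $\mu$ afterwards.

**Remark 3.** The supremum in (2.7) need not be attained; compare [7, Thm. 3(d)] for Burer's formulation. Take $d=1$, $J=\emptyset$, $f(v)=v$, $g=1$ and the constraint $v=1$. The optimal value is $1$. For $\lambda=1$ and any $\mu$, the quadratic form in (2.7) takes the value $-\delta+\mu\delta^2$ at $[1;1-\delta]$, which is negative for small $\delta>0$.

## 3 Application to Ternary Fractional Problems

Let $X$ be either $\{-1,0,1\}^n$ or $\{-1,0,1\}^n\setminus\{o\}$, and consider
$$\tau_X:=\min_{x\in X}\frac{\hat f(x)}{\hat g(x)} \tag{3.1}$$
with quadratic $\hat f$ and $\hat g$. Following [1, Thm. 3.1], substitute $x=y-z$ and impose
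$$s+y+z=e,\qquad s\in\mathbb R^n_+,\quad y,z\in\{0,1\}^n. \tag{3.2}$$
If the origin is excluded, impose in addition
$$e^\top(y+z)-\nu=1,\qquad \nu\ge0. \tag{3.3}$$
This is a problem of the form (2.2). In [1, Thm. 3.3], its relaxation is shown to be exact when $X=\{-1,0,1\}^n$ and $\hat g>0$ on $[-1,1]^n$. With the origin excluded, it is only shown to give a lower bound.

**Corollary 3.1.** *For either choice of $X$, suppose that $\hat g>0$ on $X$. Then the problems (2.6) and (2.7) belonging to this formulation satisfy $\tau_{\rm dual}=\tau_{\rm cop}=\tau_X$, and (2.6) has an optimal solution of rank one.*

*Proof.* Under (3.2), $x=y-z$ ranges over $\{-1,0,1\}^n$ and $|x_i|=y_i+z_i$, so (3.3) excludes exactly $x=o$. Hence $S\neq\emptyset$, $\tau_{\rm bin}=\tau_X$, and (2.5) holds. For nonnegative vectors, $s+y+z=e$ implies $y,z\le e$, which is (2.4). Likewise, $s+y+z=o$ forces $s=y=z=o$, and then $e^\top(y+z)-\nu=0$ forces $\nu=0$. This is (2.3). Now apply Theorem 2.3. □

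The corollary covers the clustering model which motivates [1, Sec. 3], where the origin is excluded and $\hat g(x)=\sum_i\omega_ix_i^2$ with all $\omega_i>0$. The positivity hypothesis of [1] fails for this model, because the denominator vanishes at the point $y=z=\frac12e$, $s=o$, $\nu=n-1$ of the continuous relaxation.

## 4 Conclusions

Under (2.3)–(2.5), both exactness and strong duality for the copositive formulation follow from two successive penalizations on the standard simplex. The argument also shows that one common multiplier suffices for all binary constraints, and that the sign of the denominator at infeasible points is irrelevant. It does not estimate the size of the multipliers. For quadratic objectives, explicit ones can be found in [7].
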